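\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{Maximum-Entropy Dynamic Games: A Short Proof of the Equilibrium Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Mehr, Wang, and Schwager that the Entropic Cost Equilibria (ECE) of a dynamic game are the feedback Nash equilibria of its maximum entropy version. We show that both properties say that one explicit function of the action has integral at most one. The only estimate needed is $x\log(x/y)\ge x-y$. The proof uses no optimal value function, Bellman optimality equation, or variational formula, and it allows unbounded costs and action spaces. As in the original proof, the Q function must include future entropy. We show by a counterexample that the theorem fails under the originally printed definition, which omits this term. We also derive the Riccati solution of linear quadratic Gaussian games directly, under either definition, and determine exactly when the equilibrium is unique.
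\end{abstract}

\section{Introduction}
In this article, we revisit the link between two models of noisy agents in a dynamic game. In the first, each agent draws its action with a density proportional to the exponential of minus its expected cost. Mehr, Wang, and Schwager~\cite{mehr} call a fixed point of this rule an \emph{Entropic Cost Equilibrium} (ECE). In the second, each agent optimizes exactly, but is rewarded for the entropy of its policy. The main theorem of~\cite{mehr}, its Theorem~1, states that the two models have the same equilibria. Its Theorem~2 computes them for linear quadratic Gaussian games.

The treatments of these games known to us~\cite{mehr,so,lidard,zaman,liu} proceed by solving each agent's control problem. They introduce the optimal value function, invoke the Bellman optimality equation, and minimize over densities at each stage. To reach the equivalence, one must then identify the optimal values with the values of the given policies, once in each direction.

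We do not solve the control problem. Given any policies, let $J$ and $\bar Q$ be an agent's cost-to-go and Q function under \emph{those} policies, and consider $\rho=e^{J-\bar Q}$. If $\rho$ has mass greater than one, some density fits strictly below it, and playing that density is a profitable deviation. If its mass is at most one, the agent's policy must equal $\rho$. When the latter holds at every time and state, no deviation is profitable.

One point about the statement must be made first. The Q function printed in~\cite[Eq.~(3)]{mehr} omits future entropy, while the one used in the proof, in passing from Eq.~(18) to Eq.~(19) there, includes it. With the printed function the theorem is false, even for one agent. We prove the theorem for the function used in the proof, which is also the one used in~\cite{so,lidard}.

This paper contributes the following:
\begin{itemize}
\item A three-step proof of both directions of the equivalence, without the assumption of bounded costs made in~\cite{mehr}.
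\item A counterexample under the printed definition, and the exact condition under which that version holds.
\item A derivation of the Riccati solution that is independent of the equivalence and valid under both definitions.
\end{itemize}

Section~\ref{sec:rel} reviews earlier proofs and credits the ideas we borrow. Section~\ref{sec:prelim} sets up the game, and Section~\ref{sec:ece} proves the equivalence. Linear quadratic Gaussian games are treated in Section~\ref{sec:lq}, and Section~\ref{sec:concl} closes the paper.

\section{Related Work}\label{sec:rel}
\subsection{Single-Agent Maximum Entropy Control}
The exponential form of optimal policies under an entropy reward is well established~\cite{ziebart,levine}. In~\cite{haarnoja}, it was shown that exponentiating a policy's own soft Q function improves the policy. In~\cite{nachum}, optimality was characterized by a consistency equation between the policy and the value, using the soft Bellman operator. In~\cite{ying}, finite regularized problems were written as convex programs, with the constraint that the exponentiated advantages sum to at most one.

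Our ingredients come from this literature. Identity~\eqref{eq:key} below is a one-step form of the regularized performance difference identity (see, e.g.,~\cite{lee}), and~\eqref{eq:log} is the pointwise estimate behind Gibbs' inequality. The first step of our proof is the classical verification argument, and the second is a truncated form of the improvement step of~\cite{haarnoja}. Our mass condition is the constraint of~\cite{ying}. What we add is the arrangement: imposing that constraint on the policy's own cost-to-go closes these steps into a cycle, in which no optimal policy has to be constructed.

\subsection{Multi-Agent Maximum Entropy Games}
Logit responses to unregularized continuation costs were studied in~\cite{mckelvey}. That they differ from entropy-regularized equilibria is known for finite games~\cite{sokota,chen}, and our counterexample is an instance of this distinction.

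In~\cite{mehr}, the equivalence was argued by a backward induction on log-partition functions, with a second induction indicated for the converse. The shortest derivation of the exponential form that we know is in~\cite{so}, where both the Bellman equation and the form of its minimizer are quoted. In~\cite{lidard,liu}, the stage problem was solved by a Donsker--Varadhan formula, stated for bounded Q functions. In~\cite{zaman}, it was solved by Lagrange multipliers in the quadratic case. Our proof needs none of these results.

Riccati recursions extending those of deterministic games~\cite{basar} were derived in~\cite{mehr,so,lidard,zaman,liu}. In~\cite{so}, the entropy was computed and seen to shift the value by a constant. In~\cite{zaman,liu}, uniqueness was deduced from invertibility of the stage equations. Our derivation rests on certainty equivalence~\cite{simon} and never computes the constants.

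\section{Preliminaries}\label{sec:prelim}
We mostly keep the notation of~\cite{mehr}. A game $G$ has agents $i\in[N]=\{1,\dots,N\}$, a horizon $T$, a state space $\mathcal S\subseteq\R^n$, and action spaces $\mathcal A^i\subseteq\R^{m^i}$ of positive Lebesgue measure. Bold symbols collect all agents, and the superscript $-i$ omits agent $i$. The state follows
\begin{equation}
s_{t+1}=f(t,s_t,\bm a_t)+g(s_t)w_t
\end{equation}
with independent noises $w_t$, and agent $i$ pays a real cost $c^i(s_t,\bm a_t)$ at each stage. All sets and maps are Borel.

A policy $\pi^i$ assigns a density $\pi^i_t(\cdot|s)$ on $\mathcal A^i$ to each time and state. Densities that agree for almost every action are identified. Given the state, the agents draw their actions independently. We call $\bm\pi=(\pi^1,\dots,\pi^N)$ a profile.

In the \emph{maximum entropy game} $\tilde G$, the stage cost of agent $i$ is $c^i(s_t,\bm a_t)-\mathcal H(\pi^i_t(\cdot|s_t))$, where $\mathcal H(p)=-\int p\log p$. A distribution without a density has entropy $-\infty$, so nothing is lost by excluding it. We evaluate the expected cost-to-go of a given profile one stage at a time, starting from $J^i_{T+1,\bm\pi}=0$:
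\begin{align}
\bar Q^i_{t,\bm\pi}(s,a)&=\E\big[c^i(s,\bm a_t)+J^i_{t+1,\bm\pi}(s_{t+1})\big],\label{eq:Q}\\
J^i_{t,\bm\pi}(s)&=\int\pi^i_t(a|s)\big[\bar Q^i_{t,\bm\pi}(s,a)+\log\pi^i_t(a|s)\big]da.\label{eq:J}
\end{align}
The expectation in~\eqref{eq:Q} is over $\bm a^{-i}_t$ and $w_t$, given $s_t=s$ and $a^i_t=a$. An integrand is zero wherever its leading density is zero. By the tower property, $J^i_{t,\bm\pi}(s)$ is the expected sum of the stage costs of $\tilde G$ from $(t,s)$ onward, whenever these are integrable or bounded below.

A profile is \emph{admissible} if all the integrals in~\eqref{eq:Q} and~\eqref{eq:J} converge absolutely. Equilibria are understood to be admissible, which is no restriction in the setting of~\cite{mehr} (Remark~\ref{rem:bounded}). Deviations need not be admissible.

\begin{definition}
An admissible profile $\bm\pi$ is a \emph{feedback Nash equilibrium} of $\tilde G$ if
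\begin{equation}
J^i_{t,\bm\pi}(s)\le J^i_{t,(\sigma,\bm\pi^{-i})}(s)
\end{equation}
for all $i,t,s$ and every policy $\sigma$ of agent $i$ for which the right side is defined, possibly as $\pm\infty$.
\end{definition}

\section{Entropic Cost Equilibrium}\label{sec:ece}
\subsection{Equivalence with Feedback Nash Equilibrium}
We now define ECE and prove the main theorem.

\begin{definition}
An admissible profile $\bm\pi$ is an \emph{ECE} of $G$ if, for all $i,t,s$,
\begin{equation}\label{eq:ece}
\pi^i_t(a|s)=\frac{e^{-\bar Q^i_{t,\bm\pi}(s,a)}}{\int e^{-\bar Q^i_{t,\bm\pi}(s,b)}\,db}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
For a game $G$ and an admissible profile $\bm\pi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\bm\pi$ is an ECE of $G$;
\item[(ii)] $\bm\pi$ is a feedback Nash equilibrium of $\tilde G$;
\item[(iii)] $\int \exp\big(J^i_{t,\bm\pi}(s)-\bar Q^i_{t,\bm\pi}(s,a)\big)\,da\le1$ for all $i,t,s$.
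\end{enumerate}
\end{theorem}

\begin{proof}
Fix an agent $i$, drop the indices $i$ and $\bm\pi$, and put $\rho_t(a|s)=e^{J_t(s)-\bar Q_t(s,a)}$. A superscript $\sigma$ means that this agent alone switches to the policy $\sigma$. Since $J_t=\bar Q_t+\log\rho_t$, Equation~\eqref{eq:J} for $\sigma$ reads
\begin{equation}\label{eq:key}
J^\sigma_t-J_t=\int\sigma_t\Big[\log\frac{\sigma_t}{\rho_t}+\bar Q^\sigma_t-\bar Q_t\Big]da .
\end{equation}
Also, since $\log u\le u-1$ with equality only at $u=1$,
\begin{equation}\label{eq:log}
x\log(x/y)\ge x-y\qquad(x\ge0,\ y>0),
\end{equation}
with equality only if $x=y$.

\emph{(i)$\Rightarrow$(ii).} By~\eqref{eq:ece}, $\bar Q_t+\log\pi_t$ is constant in $a$, so it equals its mean $J_t$. Thus $\rho_t=\pi_t$. If $J^\sigma_{t+1}\ge J_{t+1}$, as holds for $t=T$, then $\bar Q^\sigma_t\ge\bar Q_t$ by~\eqref{eq:Q}. The integrand in~\eqref{eq:key} is then at least $\sigma_t-\pi_t$, whose integral is zero. So $J^\sigma_t\ge J_t$, and by induction this holds for all $t$.

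\emph{(ii)$\Rightarrow$(iii).} Suppose $\int\rho_t(a|s)\,da>1$ for some $t,s$. By monotone convergence, there is a bounded set $K$ on which $\bar Q_t(s,\cdot)$ is bounded, with $z=\int_K\rho_t(a|s)\,da\in(1,\infty)$. Let $\sigma$ equal $\pi$, except that $\sigma_t(\cdot|s)=\mathbf 1_K\,\rho_t(\cdot|s)/z$. Later policies are unchanged, so $\bar Q^\sigma_t=\bar Q_t$. Now~\eqref{eq:key} gives $J^\sigma_t(s)-J_t(s)=-\log z<0$, contradicting (ii).

\emph{(iii)$\Rightarrow$(i).} Take $\sigma=\pi$ in~\eqref{eq:key}. By~\eqref{eq:log} and (iii),
\[
0=\int\pi_t\log\frac{\pi_t}{\rho_t}\,da\ge\int(\pi_t-\rho_t)\,da\ge0 .
\]
So~\eqref{eq:log} is an equality for almost every $a$, which means that $\pi_t=\rho_t\propto e^{-\bar Q_t}$.
\end{proof}

\begin{remark}\label{rem:bounded}
Suppose that the costs are bounded, as in~\cite{mehr}. If the action spaces have finite measure, admissibility is automatic for both kinds of equilibrium. Indeed, entropies are then bounded above, so $J$ is defined and bounded below for every profile. A policy that no deviation improves does at least as well as the uniform policy, so its $J$ and $\bar Q$ are bounded. A policy satisfying~\eqref{eq:ece} has $J_t=-\log\int e^{-\bar Q_t}$, so boundedness passes from $J_{t+1}$ to $\bar Q_t$ to $J_t$. If some action space has infinite measure, there is nothing to characterize: at $t=T$ the denominator in~\eqref{eq:ece} is infinite, and uniform densities on growing sets drive the cost to $-\infty$.
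\end{remark}

\subsection{The Role of Future Entropy}
Let $\hat Q$ and $\hat J$ be defined by~\eqref{eq:Q} and~\eqref{eq:J} with the logarithm deleted. Then $\hat Q$ is the function printed in~\cite[Eqs.~(3)--(5)]{mehr}. We call a profile a \emph{plain ECE} if these integrals converge absolutely and~\eqref{eq:ece} holds with $\hat Q$ in place of $\bar Q$.

\begin{proposition}\label{prop:counter}
There is a game with bounded costs that has exactly one plain ECE, and whose maximum entropy game has exactly one feedback Nash equilibrium, such that the two differ.
\end{proposition}

\begin{proof}
Take $N=1$, $T=2$, $\mathcal S=\mathcal A^1=[0,1]$, $s_2=a_1$, and $c(s,a)=sa$. Both versions of~\eqref{eq:ece} force $\pi_2(a|s)\propto e^{-sa}$. The entropy $\eta(s)$ of this density is continuous in $s$. It is zero at $s=0$, and it is negative for $s>0$ by~\eqref{eq:log} with $y=1$. At the first stage,
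\[
\bar Q_1(s,a)=\hat Q_1(s,a)-\eta(a).
\]
Both functions are bounded and do not depend on $\pi_1$, so each version of~\eqref{eq:ece} determines exactly one $\pi_1$. These differ at every state, because $\eta$ is not almost everywhere constant. By Theorem~\ref{thm:main}, the policy built from $\bar Q$ is the only feedback Nash equilibrium.
\end{proof}

So both implications fail for plain ECE. Theorem~\ref{thm:main} also shows what survives. For a profile under which both Q functions are finite, $h^i_t=\hat Q^i_t-\bar Q^i_t$ is agent $i$'s expected future entropy. Two densities of the form~\eqref{eq:ece} coincide exactly when their exponents differ by a constant. Hence, if such a profile is either a plain ECE or a feedback Nash equilibrium, it is both if and only if every $h^i_t(s,\cdot)$ is almost everywhere constant.

\section{Solving for ECE Policies}\label{sec:lq}
Having characterized ECE, we turn to the closed-form solution in~\cite[Thm.~2]{mehr}.

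\begin{definition}
A game is \emph{linear quadratic Gaussian} if $\mathcal S=\R^n$, $\mathcal A^i=\R^{m^i}$, and
\begin{align*}
s_{t+1}&=As_t+\textstyle\sum_jB^ja^j_t+w_t,\qquad w_t\sim\mathcal N(0,I),\\
c^i(s,\bm a)&=\tfrac12s^\tp Q^is+l^{i\tp}s+\tfrac12\textstyle\sum_ja^{j\tp}R^{ij}a^j,
\end{align*}
with symmetric matrices $Q^i\succeq0$, $R^{ij}\succeq0$, and $R^{ii}\succ0$.
\end{definition}

For gains $P^j_t$ and offsets $\alpha^j_t$, write $F_t=A-\sum_jB^jP^j_t$ and $\beta_t=-\sum_jB^j\alpha^j_t$. The Riccati recursion starts from $Z^i_{T+1}=0$ and $\xi^i_{T+1}=0$. For $t=T,\dots,1$, it reads
\begin{align}
R^{ii}P^i_t&=B^{i\tp}Z^i_{t+1}F_t,\label{eq:P}\\
R^{ii}\alpha^i_t&=B^{i\tp}(\xi^i_{t+1}+Z^i_{t+1}\beta_t),\label{eq:alpha}\\
Z^i_t&=Q^i+F_t^\tp Z^i_{t+1}F_t+\textstyle\sum_jP_t^{j\tp}R^{ij}P^j_t,\label{eq:Z}\\
\xi^i_t&=l^i+F_t^\tp(\xi^i_{t+1}+Z^i_{t+1}\beta_t)+\textstyle\sum_jP_t^{j\tp}R^{ij}\alpha^j_t.\label{eq:xi}
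\end{align}
In particular, $Z^i_T=Q^i$, $\xi^i_T=l^i$, and every $Z^i_t\succeq0$. Equations~\eqref{eq:P} and~\eqref{eq:alpha} are linear systems in the stacked gains and offsets. They share a matrix $M_t$, whose $(i,j)$ block is $\delta_{ij}R^{ii}+B^{i\tp}Z^i_{t+1}B^j$.

\begin{theorem}\label{thm:lq}
Let $G$ be a linear quadratic Gaussian game.
\begin{enumerate}
\item[(a)] Every solution of~\eqref{eq:P}--\eqref{eq:xi} gives an ECE
\begin{align*}
\pi^i_t(\cdot|s)&=\mathcal N(-P^i_ts-\alpha^i_t,\ \Sigma^i_t),\\
\Sigma^i_t&=(R^{ii}+B^{i\tp}Z^i_{t+1}B^i)^{-1}.
\end{align*}
\item[(b)] $G$ has exactly one ECE if and only if the recursion never meets a singular $M_t$. That ECE is then the one in (a).
\end{enumerate}
Both statements also hold for plain ECE.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lq}.
\end{proof}

Theorem~\ref{thm:main} allows unbounded costs, so these policies are also feedback Nash equilibria of $\tilde G$.

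\begin{remark}
Equations~\eqref{eq:P}--\eqref{eq:xi} are Eqs.~(26)--(29) of~\cite{mehr}, rearranged, with two corrections that vanish when $l^i=0$. We place the linear cost outside the factor $\frac12$, as the terminal condition $\xi^i_T=l^i$ requires, and we restore the term $l^i$ in~\eqref{eq:xi}. Both agree with~\cite{liu}.
\end{remark}

\begin{remark}
The statement in~\cite{mehr} speaks of \emph{the} ECE, and (b) covers every case in which there is exactly one. Other cases do occur. Take $N=n=T=2$, $A=0$, $l^i=0$, and $R^{ii}=1$. Let $B^1,B^2$ be the coordinate vectors, and let
\[
Q^1=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad
Q^2=\begin{pmatrix}4&2\\2&1\end{pmatrix}.
\]
At $t=1$, condition~\eqref{eq:stage} below on the means reduces to $\mu^1(s)+\mu^2(s)=0$. So there are equilibria whose means are not affine in the state.
\end{remark}

\section{Conclusion}\label{sec:concl}
In this paper, we proved that ECE and maximum entropy feedback Nash equilibria coincide, by showing that each amounts to $\int e^{J-\bar Q}\le1$. The argument only evaluates the given policies and their deviations. We showed that future entropy cannot in general be left out of the Q function, and that the Riccati solution holds whether or not it is included.

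\emph{Limitations and Future Work:} Theorem~\ref{thm:main} characterizes equilibria but does not assert that one exists. Its first step uses the finite horizon, so an infinite-horizon version would need a condition on the tail of the costs. We have not studied the iterative nonlinear solver or the cost-learning algorithm of~\cite{mehr}.

\appendices
\section{Proof of Theorem~\ref{thm:lq}}\label{app:lq}
Write $u\doteq v$ if $u-v$ depends on neither the state nor the actions. If $\varphi$ is a quadratic polynomial and $\varepsilon$ is a centered Gaussian vector with a fixed law, the cross term has mean zero, so
\begin{equation}\label{eq:ce}
\E\,\varphi(x+\varepsilon)\doteq\varphi(x).
\end{equation}
Put $v^i_t(s)=\frac12s^\tp Z^i_ts+\xi_t^{i\tp}s$. Suppose that the policies after time $t$ give $J^i_{t+1}\doteq v^i_{t+1}$ for all $i$, as holds for $t=T$. Let
\[
q^i(s,\bm a)=c^i(s,\bm a)+v^i_{t+1}\big(As+\textstyle\sum_jB^ja^j\big).
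\]
By~\eqref{eq:ce}, $\bar Q^i_t\doteq\E_{\bm a^{-i}}\,q^i$. As a function of $a^i$, $q^i$ is quadratic with Hessian $(\Sigma^i_t)^{-1}\succ0$, and so is this average whenever it converges. Thus~\eqref{eq:ece} forces every agent to play a Gaussian $\mathcal N(\mu^i(s),\Sigma^i_t)$.

For such policies, all integrals at time $t$ converge, and~\eqref{eq:ce} gives $\bar Q^i_t(s,a)\doteq q^i(s,a,\bm\mu^{-i}(s))$. The mean of a Gaussian is the stationary point of its exponent. So these policies satisfy~\eqref{eq:ece} at $(t,s)$ if and only if, for all $i$,
\begin{equation}\label{eq:stage}
R^{ii}\mu^i+B^{i\tp}\Big[Z^i_{t+1}\big(As+\textstyle\sum_jB^j\mu^j\big)+\xi^i_{t+1}\Big]=0 .
\end{equation}
This is a linear system in $\bm\mu(s)$ with matrix $M_t$. The means $\mu^i(s)=-P^i_ts-\alpha^i_t$ solve it for all $s$ exactly when~\eqref{eq:P} and~\eqref{eq:alpha} hold. The entropy of $\mathcal N(\mu^i(s),\Sigma^i_t)$ does not depend on $s$, so for these means~\eqref{eq:J} and~\eqref{eq:ce} give
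\[
J^i_t(s)\doteq c^i(s,\bm\mu(s))+v^i_{t+1}(F_ts+\beta_t)\doteq v^i_t(s).
\]
The last step reads off the quadratic and linear terms, which are~\eqref{eq:Z} and~\eqref{eq:xi}. Backward induction now proves (a). If every $M_t$ is invertible, then~\eqref{eq:stage} leaves no choice at any stage, so the ECE is unique.

Suppose instead that the recursion meets a singular $M_t$, with $t$ the latest such time, and that an ECE exists. Its policies after $t$ are forced as above, so its means at time $t$ solve~\eqref{eq:stage}. Add a nonzero vector of $\ker M_t$ to these means at the single state $s=0$. Then~\eqref{eq:stage} still holds, and $J^i_t$ changes only at $s=0$. Because the noise has a density, no earlier Q function changes. We have obtained a second ECE, which completes (b).

The entropy entered only as a constant absorbed by $\doteq$. The same proof therefore applies to $\hat Q$ and $\hat J$, that is, to plain ECE.\hfill$\square$

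\end{document}
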